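# Optimal Noise for Separating Eigenvalues, Dyson Brownian Motion, and the Limits of Eigenvalue-Gap Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well random noise $E$ can separate the eigenvalues of $M+E$ for a worst-case $d\times d$ matrix $M$. Both matrices are real symmetric ($\beta=1$) or both are complex Hermitian ($\beta=2$), and the law of $E$ may not depend on $M$. Mangoubi and Vishnoi proved gap bounds for Gaussian noise that hold for every $M$. We determine how much any other noise can gain as $d\to\infty$.

Under the almost-sure budget $\|E\|_F^2\le d$, or the budget $\|E\|_2\le1$, the best worst-case probability that all gaps exceed $\ell\,d^{-(\beta+2)/(\beta+1)}$ converges to $\exp(-\Lambda^*\ell^{\beta+1})$ for an explicit $\Lambda^*$. The same constant governs the expected number of gaps at every scale $o(1/d)$. Under the Frobenius budget, real Gaussian noise is asymptotically optimal, while complex Gaussian noise misses $\Lambda^*$ by a factor of about $1.007$.

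The proof gives two further results. One is the Poisson law for the smallest gaps of $A$ plus Gaussian noise of constant spectral size, for any $A$ with $\|A\|_F^2=O(d)$. The other is the exact best constant in the Gaussian gap bound, at every index and in every dimension.

## 1 Introduction

Let $\mathcal H_d$ be the space of $d\times d$ real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrices. For $X\in\mathcal H_d$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, write $g_i(X)=\lambda_i-\lambda_{i+1}$ and $g_{\min}(X)=\min_i g_i(X)$. Consider the problem of choosing a random matrix $E$ of bounded size that separates the eigenvalues of every input:
$$\sup_{E}\ \inf_{M\in\mathcal H_d}\ \mathbb P\big(g_{\min}(M+E)>r\big).$$

Gap bounds that hold for every $M$ are used in numerical linear algebra [18]. They are also central to the analysis of private low-rank approximation by Mangoubi and Vishnoi [14]. For a matrix $G$ with i.i.d. real or complex Gaussian entries, Theorem 2.4 of [14] states that
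$$\mathbb P\Big(g_i(M+G+G^*)\le \frac{s}{\mathfrak b\sqrt d}\Big)\le s^{\beta+1}+d^{-1000},\qquad \mathfrak b=(\log d)^{O(\log\log d)}. \tag{1}$$
Their analysis needs the exponent $3$, and to obtain it they change the noise from real to complex. This treats the noise as something to be designed, and raises a question: within a given symmetry class, can a better design improve the exponent, the dependence on $d$, or the constant in (1)?

Earlier work analyzes particular ensembles. Upper bounds on small-gap probabilities are known for Wigner matrices [15] and for Gaussian perturbations of any matrix [2, 14]. The law of the smallest gap is known for the Gaussian Unitary Ensemble (GUE) [21, 4], the Gaussian Orthogonal Ensemble (GOE) [10], and classes of Wigner matrices [6, 24]. Bulk universality for deformed Gaussian ensembles [11] describes gaps of typical size, which are much larger than the smallest gap. We know of no earlier result that identifies the optimum over all noise distributions.

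**Our contributions.** We solve the problem asymptotically for noise bounded in Frobenius or spectral norm (Theorem 2.1). No such noise improves the exponent or the power of $d$ in (1). In the worst case, none enlarges the asymptotic scale of the smallest gap by more than 12% over Gaussian noise of the same size. We construct noise that approaches the optimal constant. It strictly beats Gaussian noise in three of the four cases, and in the fourth Gaussian noise is already optimal.

The main technical result is the law of the smallest gaps of a Gaussian perturbation of any matrix with bounded mean-square eigenvalue (Theorem 2.2). It needs no regularity of the spectrum and excludes no part of it. We also remove $\mathfrak b$ and $d^{-1000}$ from (1) and compute the best constant (Theorem 2.3).

## 2 Main results

Let $Z\in\mathcal H_d$ have density proportional to $e^{-\operatorname{tr}Z^2/2}$, and set $W=\sqrt{2/(\beta d)}\,Z$. The spectrum of $W$ converges to the semicircle law on $[-2,2]$. Let $N(X,r)=\#\{i:g_i(X)\le r\}$, and put
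$$\gamma=\frac{\beta+2}{\beta+1},\qquad \kappa_1=\frac{\pi^2}{12},\qquad \kappa_2=\frac{\pi^2}{9}.$$

### 2.1 The optimal noise

A random $E\in\mathcal H_d$ is *admissible* for the Frobenius budget if $\|E\|_F^2\le d$ almost surely, and for the spectral budget if $\|E\|_2\le1$ almost surely. Correspondingly, a probability density $\rho$ on $\mathbb R$ is admissible if $\int x^2\rho\le1$, or if it is supported in $[-1,1]$. For either budget define
$$\Lambda^*=\kappa_\beta\min_{\rho\text{ admissible}}\int\rho(x)^{\beta+2}\,dx. \tag{2}$$

**Theorem 2.1 (Minimax eigenvalue gaps).** *Fix $\beta\in\{1,2\}$ and one of the two budgets. Let $E$ range over admissible random matrices and $M$ over deterministic matrices in $\mathcal H_d$.*

*(a) For every $\ell>0$,*
$$\lim_{d\to\infty}\Big[\sup_E\inf_M\ \mathbb P\big(g_{\min}(M+E)>\ell d^{-\gamma}\big)\Big]=e^{-\Lambda^*\ell^{\beta+1}}.$$

*(b) For every positive sequence $s_d\to0$,*
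$$\lim_{d\to\infty}\Big[\inf_E\sup_M\ \frac{\mathbb E\,N(M+E,s_d/d)}{d\,s_d^{\beta+1}}\Big]=\Lambda^*.$$

The proof appears in Section 7. By (b), every admissible noise has an input $M$ and an index $i$ with
$$\mathbb P\big(g_i(M+E)\le s_d/d\big)\ge(\Lambda^*-o(1))\,s_d^{\beta+1},$$
however fast $s_d$ tends to zero. After scaling by $\sqrt d$, this is a converse to (1).

The Gaussian matrices $W$ and $W/2$ meet the respective budgets up to a factor $1+o(1)$ with high probability. By Lemma 3.1 their worst input is $M=0$, and Theorem 2.2 then gives their constants $\Lambda^{\rm G}$.

| $\beta$ | Budget | Minimizer in (2) | $\Lambda^*$ | $\Lambda^{\rm G}$ |
|---|---|---|---|---|
| 1 | Frobenius | $\propto(4-x^2)_+^{1/2}$ | $1/16$ | $1/16$ |
| 2 | Frobenius | $\propto(\frac{11}3-x^2)_+^{1/3}$ | $\approx0.02384$ | $32/(135\pi^2)\approx0.02402$ |
| 1 | spectral | uniform | $\pi^2/48\approx0.206$ | $1/4$ |
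| 2 | spectral | uniform | $\pi^2/72\approx0.137$ | $256/(135\pi^2)\approx0.192$ |

The smallest gap can therefore be enlarged by the factor $(\Lambda^{\rm G}/\Lambda^*)^{1/(\beta+1)}$ and no more. This factor equals $1$ in the first row and is about $1.002$, $1.103$ and $1.119$ in the others.

The hard inputs may be taken positive semidefinite, since adding a multiple of the identity changes no gap. For $\beta=2$ they are complex. Our lower bound thus covers the setting of (1), but it does not cover complex noise that is only required to work on real inputs. We make no privacy claim for the new noise.

### 2.2 Smallest gaps under Gaussian perturbations

Let $\mu_A$ be the empirical spectral measure of $A$. Let $\rho_{\mu,\tau}$ be the density of the free convolution of $\mu$ with the semicircle law of variance $\tau$, and set
$$\Lambda(\mu,\tau)=\kappa_\beta\int\rho_{\mu,\tau}(x)^{\beta+2}\,dx.$$

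**Theorem 2.2 (Smallest gaps of deformed GOE and GUE).** *Fix $\tau,R>0$. Let $A_d\in\mathcal H_d$ be deterministic with $\|A_d\|_F^2\le Rd$. Put $H_d=A_d+\sqrt\tau\,W$ and $\Lambda_d=\Lambda(\mu_{A_d},\tau)$.*

*(a) For every $\ell>0$, the total variation distance between the law of $N(H_d,\ell d^{-\gamma})$ and the Poisson law of mean $\Lambda_d\ell^{\beta+1}$ tends to zero.*

*(b) For every positive sequence $s_d\to0$, we have $\mathbb E\,N(H_d,s_d/d)=(\Lambda_d+o(1))\,d\,s_d^{\beta+1}$.*

The proof appears in Section 6. Since the sequence $A_d$ is arbitrary, both statements hold uniformly over $\|A\|_F^2\le Rd$. The case $A_d=0$ recovers the smallest-gap laws for the GOE [10] and the GUE [21, 4]. The proof uses no local law, determinantal formula or Pfaffian formula.

### 2.3 The best constant for Gaussian noise

**Theorem 2.3 (Sharp gap bound).** *For $1\le i<d$, let $c_i$ be the smallest constant such that*
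$$\mathbb P\big(g_i(M+Z)\le s\big)\le c_i\,s^{\beta+1}\qquad\text{for all }M\in\mathcal H_d\text{ and }s>0,$$
*and put $c_0=0$. Then*
$$c_i=\frac1{12}\sum_{a\le i}\mathbb E\lambda_a(Z)\le\frac{d^{3/2}}{24}\quad(\beta=2),\qquad\quad c_{i-1}+c_i=\frac{2d-1-\mathbb E\lambda_i(Z)^2}{6}\le\frac d3\quad(\beta=1).$$

The proof appears in Section 5. With the normalization of Algorithm 1 of [14], $G+G^*$ has the law of $2Z$. Hence $\mathbb P(g_i(M+G+G^*)\le s/\sqrt d)$ is at most $s^3/192$ for complex noise and $s^2/12$ for real noise.

For a normalized GUE gap at a fixed bulk index, Tao [19, Theorem 1.1] proved a lower-tail bound of order $h^{2/3}\log^{1/2}(1/h)$ with no loss in $d$, and predicted the order $h^3$. Theorem 2.3 confirms this prediction. At the edge, for fixed $i$, it gives $c_i\sim i\sqrt d/6$, in agreement with the asymptotics of Liu [12]. For the GOE, the sum $\sum_ic_i=d(d-1)/8$ is known from [7, 10].

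## 3 Preliminaries

### 3.1 Dyson Brownian motion

Let $\mathcal W_d=\{\lambda_1>\dots>\lambda_d\}$ and $\Delta(\lambda)=\prod_{a<b}(\lambda_a-\lambda_b)$. The polynomial $\Delta$ is harmonic. The eigenvalues of $A+\sqrt tZ$ have the law at time $t$ of the solution of
$$d\lambda=db+\tfrac\beta2\nabla\log\Delta(\lambda)\,dt,\qquad\lambda(0)=\lambda(A), \tag{3}$$
where $b$ is a standard Brownian motion in $\mathbb R^d$. This equation has a unique strong solution, which has no collisions at positive times [3, Section 4.3].

By Weyl's integration formula, these eigenvalues have density $\Delta^\beta f_t$ on $\mathcal W_d$, where
$$f_t(\lambda)=C_{A,t}\,e^{-|\lambda|^2/2t}\,\mathcal I(\lambda),\qquad\mathcal I(\lambda)=\int e^{\operatorname{tr}(AU\operatorname{diag}(\lambda)U^*)/t}\,dU, \tag{4}$$
and $dU$ is Haar measure on the orthogonal or unitary group. The function $f_t$ is a Schwartz function, and $\log\mathcal I$ is symmetric and convex. The radial part of the heat equation on $\mathcal H_d$ reads
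$$\Delta^\beta\partial_tf_t=\tfrac12\operatorname{div}(\Delta^\beta\nabla f_t). \tag{5}$$

We use the following consequence of the coupling in [14, Lemma 4.2]. Related comparisons appear in [20, 1].

**Lemma 3.1 (Gap comparison).** *Suppose $g_i(A')\le g_i(A)$ for all $i$. If $F\ge0$ is a coordinatewise nonincreasing function of the gaps, then $\mathbb EF(A+\sqrt tZ)\le\mathbb EF(A'+\sqrt tZ)$.*

### 3.2 Free convolution

We use four standard facts.

**(F1)** [17] If $\mu_{A_d}\to\mu$ weakly, then the spectral measure of $A_d+\sqrt\tau W$ converges weakly in probability to $\rho_{\mu,\tau}$.

**(F2)** [5] We have $\rho_{\mu,\tau}\le1/(\pi\sqrt\tau)$, and $\rho_{\mu,\tau}^3$ is $O(\tau^{-2})$-Lipschitz uniformly in $\mu$. The Cauchy transform $\mathcal G(z)=\int\rho_{\mu,\tau}(y)(z-y)^{-1}dy$ satisfies $\partial_\tau\mathcal G+\mathcal G\,\partial_z\mathcal G=0$.

Free convolution is weakly continuous. With (F2) and Scheffé's lemma, this shows that $\Lambda(\mu,\tau)$ is jointly continuous for $\tau>0$, with the weak topology on $\mu$. It is bounded for fixed $\tau$.

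**(F3)** [23] If $\mu$ and $\nu$ are compactly supported and $\nu$ has a bounded density, then $\mu\boxplus\nu$ has a density, and $\|\mu\boxplus\nu\|_{L^p}\le\|\nu\|_{L^p}$ for $1<p\le\infty$.

**(F4)** [22, 8] Let $X_d$ and $D_d$ be uniformly bounded deterministic matrices, each converging in $*$-distribution, and let $U$ be Haar orthogonal or unitary. Then $X_d$ and $UD_dU^*$ are asymptotically free in probability.

## 4 Overview of proofs

**Exchanging the input and the noise.** To defeat a given noise $E$, we take the input to be a small Gaussian matrix. Conditionally on $E$, Theorem 2.2 applies with $A=E$. The designer of $E$ then controls only a spectral density, which leads to (2). For the matching construction we randomly rotate a matrix with the optimal density and add a little Gaussian noise. By (F3), no input can increase $\int\rho^{\beta+2}$.

**Counting small gaps.** The coefficient of $r^{\beta+1}$ in $\mathbb P(g_i\le r)$ is an integral over a wall of $\mathcal W_d$. By the divergence theorem, the sum of these coefficients is exactly the time derivative of an energy whose limit depends only on the global spectral density. Lemma 3.1 supplies the monotonicity needed to differentiate that limit.

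**Independence.** Below the mean spacing, small-gap probabilities are nearly homogeneous in the threshold. We may therefore compute factorial moments at a small constant multiple of the mean spacing. At that scale there are order $d$ small gaps, and an infinitesimal form of Lemma 3.1 shows that a smoothed count of them concentrates.

## 5 Collision measures: Proof of Theorem 2.3

### 5.1 Merging pairs of eigenvalues

Let $\mathcal S_k$ be the set of ordered $k$-tuples from $\{1,\dots,d-1\}$ whose entries differ pairwise by at least $2$. Fix $I\in\mathcal S_k$. For each $i\in I$, replace $\lambda_i$ and $\lambda_{i+1}$ by their midpoint, with mass $2$. Give the other eigenvalues mass $1$. This yields points $x_1>\dots>x_{d-k}$ with masses $m_a$ summing to $d$, as in the two-component log-gas used in [10].

The change of variables $\lambda\mapsto(x,g)$, where $g=(g_i)_{i\in I}$, has Jacobian $1$. Write $x_{ab}=x_a-x_b$, let $a(i)$ be the label of the midpoint of pair $i$, and define
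$$\Pi(x)=\prod_{a<b}x_{ab}^{\beta m_am_b},\qquad w_i(x)=\sum_{b\ne a(i)}\frac{\beta m_b}{x_{a(i)b}^2}.$$
Then
$$\Delta(\lambda)^\beta\,\mathbf 1_{\mathcal W_d}(\lambda)=\Pi(x)\,\theta(x,g)\prod_{i\in I}g_i^\beta,\qquad 1-\tfrac14\sum_{i\in I}g_i^2w_i\le\theta\le1. \tag{6}$$
Indeed, a pair and a single point at distance $y$ contribute the factor $(1-g_i^2/4y^2)_+^\beta$ to $\theta$. Two pairs contribute $\prod_\pm(1-(g_i\pm g_j)^2/4y^2)_+^\beta$. The lower bound follows from $\prod_j(1-y_j)_+\ge1-\sum_jy_j$ for $y_j\geq0$.

Define the *collision measure* $d\pi_I^A=\Pi(x)f_t(x,0)\,dx$, and let $h_I^A$ be its total mass. For bounded continuous $F$, dominated convergence gives
$$\int F\,d\pi_I^A=\lim_{r\to0}\Big(\frac{\beta+1}{r^{\beta+1}}\Big)^k\,\mathbb E\big[F(x)\,\mathbf 1\{g_i\le r\ \forall i\in I\}\big]. \tag{7}$$

**Lemma 5.1 (A divergence identity).** *Allow $k=0$. Let $P=\Pi\,e^{-\sum_bm_bx_b^2/2}$ and $S_a=\sum_{b\ne a}m_b/x_{ab}$. Fix $a$, and define a vector field by $\Xi_b=1/x_{ab}$ for $b\ne a$ and $\Xi_a=-(S_a-x_a/\beta)/(2m_a)$. Then*
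$$\frac{\operatorname{div}(P\Xi)}P=d-m_a+\frac1{2\beta m_a}-\frac{x_a^2}{2\beta}-\sum_{b\ne a}\frac{(\beta m_am_b-1)\big(1+\frac{m_b}{2m_a}\big)}{x_{ab}^2}.$$

*Proof.* We have $\partial_b\log P=m_b(\beta S_b-x_b)$. All sums below are over $b\ne a$. The identity $\frac1{x_{ab}x_{bc}}+\frac1{x_{ac}x_{cb}}=\frac1{x_{ab}x_{ac}}$ gives
$$\sum\frac{m_bS_b}{x_{ab}}=\frac{S_a^2}2-\sum\frac{m_am_b+m_b^2/2}{x_{ab}^2}.$$
Also $-\sum m_bx_b/x_{ab}=d-m_a-x_aS_a$. So the coordinates $b\ne a$ contribute
$$\sum\frac{1-\beta m_am_b-\beta m_b^2/2}{x_{ab}^2}+\frac\beta2S_a^2-x_aS_a+d-m_a.$$
The coordinate $a$ contributes
$$\frac1{2m_a}\sum\frac{m_b}{x_{ab}^2}+\frac1{2\beta m_a}-\frac\beta2S_a^2+x_aS_a-\frac{x_a^2}{2\beta}.$$
Adding the two proves the lemma. ∎

**Lemma 5.2 (Bounds on collision measures).** *For all $A$, all $I\in\mathcal S_k$ and all $i\in I$,*
$$h_I^A\le h_I^0\le C_k(d/t)^{k(\beta+1)/2},\qquad\int w_i\,d\pi_I^A\le\frac dt\,h_I^0.$$

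*Proof.* Each $|x_{ab}|$ is a nonnegative combination of gaps, so $w_i$ is nonincreasing in the gaps. Apply Lemma 3.1 in (7) with $F=1$ and with $F=\min(w_i,K)$, and let $K\to\infty$. This reduces both claims to $A=0$. By scaling we may take $t=1$, so that $\pi_I^0$ has density proportional to $P$.

Use Lemma 5.1 with $a=a(i)$. Since $m_a=2$, the field $P\Xi$ is a polynomial times a Gaussian and vanishes on every wall. Its divergence therefore integrates to zero. As $2\beta m_b-1\ge\beta m_b$, we obtain $\int w_i\,d\pi_I^0\le d\,h_I^0$.

Finally, $f_1(x,g)=e^{-|g|^2/4}f_1(x,0)$ when $A=0$, so (6) gives
$$1\ge\mathbb P(g_i\le r\ \forall i\in I)\ge\Big(\frac{r^{\beta+1}}{\beta+1}\Big)^kh_I^0\,\Big(1-\frac{kr^2(d+1)}4\Big).$$
Take $r^2=1/(kd)$. ∎

### 5.2 Collision masses as time derivatives

On the wall $\{g_j=0\}$, the outward normal is $-(e_j-e_{j+1})/\sqrt2$ and the surface measure is $\sqrt2\,dx$. For a rapidly decaying field $X$, the divergence theorem thus reads
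$$\int_{\mathcal W_d}\operatorname{div}X=-\sum_j\int_{\{g_j=0\}}(X_j-X_{j+1})\,dx. \tag{8}$$
Put $\Delta_j=\Delta/g_j$. On wall $j$ we have $\nabla\Delta=\Delta_j(e_j-e_{j+1})$, and $h_j^A=\int_{\{g_j=0\}}\Delta_j^\beta f_t\,dx$.

**Lemma 5.3 (Flux identities).** *For the eigenvalues of $A+\sqrt tZ$,*
$$\sum_ih_i^A=\frac d{dt}\,\mathbb E\log\Delta\quad(\beta=1),\qquad\quad h_i^A=-\frac d{dt}\,\mathbb E\sum_{a\le i<b}\frac1{\lambda_a-\lambda_b}\quad(\beta=2).$$

The second sum is a harmonic polynomial divided by $\Delta$. Ratios of this kind were studied as strict local martingales in [16].

*Proof.* Let $\beta=1$. The function $\Delta\log\Delta$ vanishes on the walls, and its derivatives have only logarithmic singularities. By (5), harmonicity of $\Delta$, and (8),
$$\frac d{dt}\mathbb E\log\Delta=-\frac12\int\nabla\Delta\cdot\nabla f_t=-\frac12\int\operatorname{div}(f_t\nabla\Delta)=\sum_jh_j^A.$$

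Let $\beta=2$. By (5), $u=\Delta f_t$ solves $\partial_tu=\frac12\nabla^2u$. The polynomial $q=(\partial_1+\dots+\partial_i)\Delta$ is harmonic, and the expectation in the statement equals $\int qu$. Moreover, $q=\Delta_i$ on wall $i$ and $q=0$ on the other walls, while $u$ vanishes on all walls. By (8),
$$\frac d{dt}\int qu=\frac12\int\operatorname{div}(q\nabla u-u\nabla q)=-\int_{\{g_i=0\}}\Delta_i^2f_t\,dx=-h_i^A.\qquad∎$$

### 5.3 Completing the proof

*Proof of Theorem 2.3.* Take $t=1$. By Lemma 3.1 and (6),
$$\mathbb P(g_i(M+Z)\le s)\le\mathbb P(g_i(Z)\le s)\le\frac{h_i^0}{\beta+1}\,s^{\beta+1}.$$
By (7), this is sharp for $M=0$ as $s\to0$. Hence $c_i=h_i^0/(\beta+1)$.

Let $\beta=2$. For $A=0$, the expectation in Lemma 5.3 is proportional to $t^{-1/2}$, so $h_i^0=\frac12\mathbb E\sum_{a\le i<b}(\lambda_a-\lambda_b)^{-1}$. Integrating $(\partial_1+\dots+\partial_i)(\Delta^2e^{-|\lambda|^2/2})$ over $\mathcal W_d$ gives
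$$2\,\mathbb E\sum_{a\le i<b}\frac1{\lambda_a-\lambda_b}=\mathbb E\sum_{a\le i}\lambda_a.$$
This proves the formula. Since $\mathbb E\operatorname{tr}Z=0$ and $\mathbb E\|Z\|_F^2=d^2$, Cauchy–Schwarz bounds the last expectation by $d\sqrt{i(d-i)/d}\le d^{3/2}/2$.

Let $\beta=1$. Use Lemma 5.1 with $k=0$ and $a=i$, so that the singular sum vanishes. On the walls $j=i-1$ and $j=i$, the product $g_j(\Xi_j-\Xi_{j+1})$ equals $-3/2$. On the other walls $P\Xi=0$. So (8) gives
$$\tfrac32(h_{i-1}^0+h_i^0)=d-\tfrac12-\tfrac12\mathbb E\lambda_i^2,$$
with $h_0^0=0$, as claimed. ∎

## 6 Smallest gaps: Proof of Theorem 2.2

In this section $t=2\tau/(\beta d)$, $\|A\|_F^2\le Rd$, and $g_i=g_i(A+\sqrt\tau W)$. Implicit constants depend only on $k$, $\tau$ and $R$. Define
$$L_k=\big((\beta+1)d^{\beta+2}\big)^{-k}\sum_{I\in\mathcal S_k}h_I^A.$$
Lemma 5.2 gives $h_I^A=O(d^{k(\beta+1)})$, and hence $L_k=O(1)$.

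The measures $\mu_{A_d}$ are tight and $\Lambda$ is continuous. By passing to subsequences, it suffices to prove the theorem when $\mu_{A_d}\to\mu$, with $\Lambda_d$ replaced by $\Lambda(\mu,\tau)$. We assume this convergence from now on. The limit $\mu$ has second moment at most $R$.

### 6.1 Changing the scale

**Lemma 6.1.** *Let $\phi:[0,\infty)\to[0,1]$ be nonincreasing and zero on $(1,\infty)$, and let $m_\phi=(\beta+1)\int_0^1y^\beta\phi(y)\,dy$. Uniformly in $d$ and $0<s\le1$,*
$$\sum_{I\in\mathcal S_k}\mathbb E\prod_{i\in I}\phi(d\,g_i/s)=(d\,s^{\beta+1})^k\big(m_\phi^kL_k+O(\sqrt s)\big).$$

*Proof.* Let $P_I$ be the summand, and put
$$Q_I=h_I^A\Big(\frac{m_\phi\,(s/d)^{\beta+1}}{\beta+1}\Big)^k.$$
The $Q_I$ sum to the main term. By Lemmas 3.1 and 5.2 and by (6), both $P_I$ and $Q_I$ are $O(s^{k(\beta+1)})$.

*Lower bound.* The function $\log\mathcal I(x,g)$ is even and convex in $g$. So (4) gives $f_t(x,g)\ge e^{-|g|^2/4t}f_t(x,0)$, and by (6),
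$$\theta(x,g)f_t(x,g)\ge f_t(x,0)\Big(1-\tfrac14\sum_{i\in I}g_i^2\,(w_i+1/t)\Big).$$
Here $g_i\le s/d$ and $d/t=O(d^2)$. Lemma 5.2 therefore gives $P_I\ge Q_I-O(s^{k(\beta+1)+2})$.

*Upper bound.* For $\lambda\in\mathcal W_d$, let $\alpha=t\nabla\log\mathcal I(\lambda)$. By (4), $\alpha$ is an average of diagonals of matrices $U^*AU$, so $|\alpha|^2\le Rd$. Symmetry and convexity of $\log\mathcal I$ give $\alpha_1\ge\dots\ge\alpha_d$. Hence $\alpha_i-\alpha_{i+1}\le2\sqrt{R/s}$ whenever $sd\le i\le d-sd$.

If all entries of $I$ lie in this range, convexity gives
$$\log\frac{f_t(x,g)}{f_t(x,0)}\le\sum_{i\in I}\frac{g_i(\alpha_i-\alpha_{i+1})}{2t}=O(\sqrt s),$$
and so $P_I\le(1+O(\sqrt s))Q_I$. There are at most $2ks\,d^k$ other tuples, and each contributes $O(s^{k(\beta+1)})$. Summing over $I$ proves the lemma. ∎

### 6.2 The first moment

**Lemma 6.2.** *$L_1\to\Lambda(\mu,\tau)$.*

*Proof.* We regard $L_1$ as a function of $\tau$.

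**Step 1. An exact derivative.** For $a\ne b$ let $r_{ab}=|a-b|/(d\,|\lambda_a-\lambda_b|)$. Define
$$\mathcal E_d(\tau)=\frac1{d^2}\sum_{a\ne b}\mathbb E\log|\lambda_a-\lambda_b|\quad(\beta=1),\qquad\mathcal E_d(\tau)=\frac1{d^2}\sum_{a\ne b}\mathbb E\,r_{ab}\quad(\beta=2).$$
Lemma 5.3 and the relation $t=2\tau/(\beta d)$ give
$$L_1=\mathcal E_d'/8\quad(\beta=1),\qquad L_1=-\mathcal E_d'/6\quad(\beta=2). \tag{9}$$

**Step 2. Convergence of the energy.** Theorem 2.3 gives $\mathbb E(d\,g_i)^{-3/2}=O(1)$. Since $1/r_{ab}$ is an average of the numbers $d\,g_i$, Jensen's inequality gives $\mathbb E\,r_{ab}^{3/2}=O(1)$. Also,
$$\big|\log|\lambda_a-\lambda_b|\big|\le|\lambda_a-\lambda_b|+r_{ab}+\log\frac d{|a-b|},\qquad\mathbb E|\lambda|^2=O(d).$$
So both summands are uniformly integrable when the pair $a\ne b$ is chosen uniformly at random.

Let $\rho=\rho_{\mu,\tau}$, with distribution function $F$. By (F1), the empirical distribution function converges to $F$ uniformly, in probability. Therefore $\mathcal E_d\to\mathcal E$, where
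$$\mathcal E=\iint\log|x-y|\,\rho(x)\rho(y)\,dx\,dy\quad(\beta=1),\qquad\mathcal E=\iint\frac{F(x)-F(y)}{x-y}\rho(x)\rho(y)\,dx\,dy\quad(\beta=2).$$

**Step 3. The derivative of the limit.** We claim that
$$\mathcal E'=\frac{2\pi^2}3\int\rho^3\quad(\beta=1),\qquad\mathcal E'=-\frac{2\pi^2}3\int\rho^4\quad(\beta=2). \tag{10}$$
The first formula is Voiculescu's relation between free entropy and free Fisher information [23]. We derive both.

First replace $\rho$ by its convolution with the Cauchy density of width $\eta>0$. Then $\mathcal G(x+\mathrm i\eta)=u-\mathrm i\pi\rho$, where $u(x)=\mathrm{p.v.}\int\rho(y)(x-y)^{-1}dy$. The functions $u$ and $u_x$ are bounded and $|\rho_x|\le\rho/\eta$, which justifies the differentiations and integrations by parts below. By (F2),
$$\rho_\tau+(u\rho)_x=0,\qquad F_\tau+uF_x=0,\qquad u_\tau+uu_x=\pi^2\rho\rho_x.$$

For $\beta=1$ we get $\mathcal E'=2\int u^2\rho$. Cauchy's theorem gives $\int\mathcal G(x+\mathrm i\eta)^3dx=0$, whose imaginary part says that $3\int u^2\rho=\pi^2\int\rho^3$.

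For $\beta=2$ we have $\mathcal E=2\int Fu\rho$, and so
$$\mathcal E'=2\int\rho\,(\partial_\tau+u\partial_x)(Fu)=2\pi^2\int F\rho^2\rho_x=-\frac{2\pi^2}3\int\rho^4.$$

Now integrate over a compact interval of positive $\tau$ and let $\eta\to0$. The smoothed densities converge in $L^1$, are uniformly bounded, and have bounded moments of order $1/2$. Hence both sides converge. Since $\Lambda(\mu,\cdot)$ is continuous, (10) follows.

**Step 4. Differentiating the limit.** By (9) and (10), for all $0<\tau_1<\tau_2$,
$$\int_{\tau_1}^{\tau_2}L_1(\sigma)\,d\sigma\longrightarrow\int_{\tau_1}^{\tau_2}\Lambda(\mu,\sigma)\,d\sigma.$$
The gaps of $A/\sqrt\sigma$ decrease as $\sigma$ grows. Lemma 3.1, applied to $A/\sqrt\sigma+W$, shows with (7) that $\sigma^{(\beta+1)/2}L_1(\sigma)$ is nondecreasing. So, up to factors $1+O(\varepsilon)$, the value $L_1(\tau)$ lies between the averages of $L_1$ over $[\tau-\varepsilon,\tau]$ and over $[\tau,\tau+\varepsilon]$. Let $d\to\infty$ and then $\varepsilon\to0$. ∎

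### 6.3 Concentration of gap statistics

The next proof uses the linearization of (3), which is the discrete parabolic equation that underlies gap universality in [9].

**Lemma 6.3.** *If $\psi$ is bounded and $C^1$ with $|\psi'|\le K$, then $\operatorname{Var}\sum_i\psi(g_i)=O(K^2d^{-1/4})$.*

*Proof.* By continuity we may assume that $A$ has simple spectrum. The solution of (3) then stays almost surely in a compact subset of $\mathcal W_d$ during $[0,t]$. Put $F(\lambda)=\sum_i\psi(g_i)$.

**Step 1. A Poincaré inequality.** Define the symmetric matrix $\mathcal L_u$ by
$$(\mathcal L_uy)_a=\frac\beta2\sum_{b\ne a}\frac{y_a-y_b}{(\lambda_a(u)-\lambda_b(u))^2}.$$
Let $J(t,u)$ be the propagator of $\dot y=-\mathcal Ly$ from time $u$ to time $t$, and put $v(u)=J(t,u)^\top\nabla F(\lambda(t))$.

Expand $b=\sum_n\zeta_n\int_0^\cdot\varphi_n$, where $(\varphi_n)$ is an orthonormal basis of $L^2([0,t];\mathbb R^d)$ and the $\zeta_n$ are independent standard Gaussians. Since $\log\Delta$ is concave, $\lambda(t)$ is Lipschitz in each $\zeta_n$ on the full-measure set where the solution exists. Linearizing (3) gives
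$$\partial_{\zeta_n}F(\lambda(t))=\int_0^t\langle v(u),\varphi_n(u)\rangle\,du.$$
The Efron–Stein inequality, the one-dimensional Gaussian Poincaré inequality and Parseval's identity yield
$$\operatorname{Var}F\le\mathbb E\int_0^t|v(u)|^2\,du. \tag{11}$$

**Step 2. Bounded partial sums.** The drift of $g_i$ in (3) is
$$\frac\beta{g_i}-\frac\beta2\sum_{b\ne i,i+1}\frac{g_i}{(\lambda_i-\lambda_b)(\lambda_{i+1}-\lambda_b)},$$
which is nondecreasing in every $g_j$ with $j\ne i$. The linear system satisfied by the differences $y_i-y_{i+1}$ therefore has nonnegative off-diagonal coefficients. It follows that $J(t,u)$ maps nonincreasing vectors to nonincreasing vectors. It is also a stochastic matrix.

Thus $y=J(t,u)(e_1+\dots+e_i)$ is nonincreasing with entries in $[0,1]$. The partial sums of $v(u)$ are
$$V_i=v_1+\dots+v_i=\sum_j\psi'(g_j(t))\,(y_j-y_{j+1}),$$
so $|V_i|\le K$ and $V_d=0$. With $\delta_i=v_i-v_{i+1}$, we obtain $|v_i|\le2K$, $|\delta_i|\le4K$, and
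$$|v|^2=\sum_{i<d}V_i\delta_i\le K\sum_{i<d}|\delta_i|. \tag{12}$$

**Step 3. Dissipation.** Let $\mathcal D(u)=\sum_i\delta_i(u)^2/g_i(u)^2$. Since $\dot v=\mathcal Lv$, we have $\frac d{du}|v|^2\ge\mathcal D$, and hence $\int_0^t\mathcal D\le4K^2d$.

Take $m=\lceil d^{3/4}\rceil$. The gaps with $m\le i\le d-m$ sum to at most $2|\lambda|/\sqrt m$. Over these indices, Hölder's inequality gives
$$\sum|\delta_i|\le(4K)^{1/3}\sum|\delta_i|^{2/3}\le\big(16K\,\mathcal D\,|\lambda|^2/m\big)^{1/3}.$$
The other indices contribute at most $8K^2m$ to (12).

We have $\mathbb E|\lambda(u)|^2=O(d)$ for $u\le t$, and $t=O(1/d)$. A second use of Hölder's inequality gives
$$\mathbb E\int_0^t(\mathcal D\,|\lambda|^2)^{1/3}du\le(4K^2d)^{1/3}\cdot O(td)^{1/3}\cdot t^{1/3}=O(K^{2/3}).$$
By (11) and (12), $\operatorname{Var}F=O\big(K^2(m/d+m^{-1/3})\big)=O(K^2d^{-1/4})$. ∎

### 6.4 Completing the proof

*Proof of Theorem 2.2.* Part (b) follows from Lemma 6.2 and from Lemma 6.1 with $k=1$ and $\phi=\mathbf 1_{[0,1]}$.

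For (a), we first show that $L_k\to\Lambda(\mu,\tau)^k$. Fix a smooth $\phi$ as in Lemma 6.1 with $m_\phi>0$, and fix $s\in(0,1]$. The variable $Y=d^{-1}\sum_i\phi(d\,g_i/s)$ lies in $[0,1]$, and $\operatorname{Var}Y\to0$ by Lemma 6.3. Hence $\mathbb EY^k-(\mathbb EY)^k\to0$.

Tuples outside $\mathcal S_k$ contribute $O(1/d)$ to $\mathbb EY^k$. Lemma 6.1 therefore gives $\limsup_d m_\phi^k|L_k-L_1^k|=O(\sqrt s)$. Letting $s\to0$ and using Lemma 6.2 proves the claim.

Now take $s=\ell d^{-1/(\beta+1)}$ and $r=s/d=\ell d^{-\gamma}$. Let $N$ count the gaps of size at most $r$. Let $T_k$ count the tuples in $\mathcal S_k$ all of whose gaps are at most $r$. By Lemma 6.1,
$$\mathbb ET_k\longrightarrow\big(\Lambda(\mu,\tau)\,\ell^{\beta+1}\big)^k.$$

Let $\mathcal B$ be the event that two adjacent gaps are both at most $r$. If $g_i,g_{i+1}\le r$, then $4r^2w_i\ge1$. Lemma 3.1, equation (6) and Lemma 5.2 give
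$$\mathbb P(\mathcal B)\le\sum_i4r^{\beta+3}\int w_i\,d\pi_i^0=O(d\,s^{\beta+3})\longrightarrow0.$$

Off $\mathcal B$ we have $T_k=N(N-1)\cdots(N-k+1)$. The small gaps of odd index, and those of even index, have counts whose $j$th factorial moments are at most $\mathbb ET_j$. So all moments of $N$ are bounded, and $\mathbb E[T_k\mathbf 1_{\mathcal B}]\to0$ by Cauchy–Schwarz.

The factorial moments of $N\mathbf 1_{\mathcal B^c}$ thus converge to those of the claimed Poisson law. Hence $N$ converges to that law, and for integer-valued variables this is convergence in total variation. ∎

## 7 Optimal noise: Proof of Theorem 2.1

### 7.1 The variational problem

Problem (2) is classical; see [13]. For the spectral budget, Jensen's inequality shows that the minimizer $\nu$ is uniform on $[-1,1]$, so $\Lambda^*=\kappa_\beta2^{-(\beta+1)}$.

For the Frobenius budget, define a probability density $\nu$ by $\nu^{\beta+1}=c\,(1-x^2/a^2)_+$ with $a^2=3+2/(\beta+1)$. Its second moment is $1$. Every admissible $\rho$ satisfies
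$$\int\nu^{\beta+1}\rho\ge c\,(1-a^{-2})=\int\nu^{\beta+2}.$$
By Hölder's inequality, $\int\rho^{\beta+2}\ge\int\nu^{\beta+2}$, with equality only for $\rho=\nu$. Evaluating the integral gives $\Lambda^*=1/16$ for $\beta=1$. For $\beta=2$ it gives, in terms of the beta function,
$$\Lambda^*=\frac{8\pi^2}{99}\Big(\sqrt{11/3}\;\mathrm B\big(\tfrac12,\tfrac43\big)\Big)^{-3}.$$
In all four cases $\nu$ is bounded and supported in $[-2,2]$.

### 7.2 No noise does better

Fix $\tau>0$ and an admissible $E$. Take $M=\sqrt\tau W$, independent of $E$. Under either budget $\|E\|_F^2\le d$, so Theorem 2.2 applies conditionally on $E$, with errors that are uniform in $E$.

Under the Frobenius budget, $\rho_{\mu_E,\tau}$ has second moment at most $1+\tau$. Under the spectral budget, it is supported in $[-1-2\sqrt\tau,\,1+2\sqrt\tau]$. In both cases it becomes admissible after shrinking by the factor $1+2\sqrt\tau$. Hence
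$$\Lambda(\mu_E,\tau)\ge\Lambda_-:=(1+2\sqrt\tau)^{-(\beta+1)}\Lambda^*.$$
Averaging over both $E$ and $M$, we obtain
$$\mathbb P\big(g_{\min}(M+E)>\ell d^{-\gamma}\big)\le e^{-\Lambda_-\ell^{\beta+1}}+o(1),\qquad\frac{\mathbb E\,N(M+E,s_d/d)}{d\,s_d^{\beta+1}}\ge\Lambda_--o(1).$$
Each inequality then holds for some deterministic value of $M$. Letting $d\to\infty$ and then $\tau\to0$ shows that no noise beats the limits in (a) and (b).

### 7.3 Noise that approaches the bound

Divide the line into $d$ intervals of $\nu$-mass $1/d$. Let $D$ be the diagonal matrix of the conditional means of $\nu$ on these intervals. By Jensen's inequality $D$ meets the budget. Moreover, $\|D\|_2\le2$ and $\mu_D\to\nu$. With $U$ Haar distributed and independent of $W$, define
$$E_\tau=\frac{UDU^*+\sqrt\tau\,W}{1+3\sqrt\tau},\qquad\text{conditioned on }\|W\|_2\le3. \tag{13}$$
This noise is admissible by the triangle inequality. Since the inputs may be arbitrarily large, we need a uniform version of (F4).

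**Lemma 7.1.** *For any deterministic sequence $M_d\in\mathcal H_d$, the Kolmogorov distance between the spectral measure of $A=M_d+UDU^*$ and $\sigma_d=\mu_{M_d}\boxplus\nu$ tends to zero in probability.*

*Proof.* By (F3), the densities of $\sigma_d$ are uniformly bounded. By considering finitely many quantiles of $\sigma_d$, it suffices to compare the distribution functions along one deterministic sequence of points. After translating $M_d$, we may take these points to be $0$.

For $|\operatorname{Im}z|>2$ put $X=(z-M_d)^{-1}$. The series
$$(z-A)^{-1}=\sum_{n\ge0}X(UDU^*X)^n$$
converges uniformly in $d$. So does the corresponding series for two free variables with laws $\mu_{M_d}$ and $\nu$. Apply (F4) term by term, along subsequences on which $X$ converges in $*$-distribution. This shows that $\int(z-x)^{-1}d(\mu_A-\sigma_d)\to0$ in probability.

These functions of $x$ span a dense subspace of $C_0(\mathbb R)$. Together with the density bound, this gives $\mu_A(J)-\sigma_d(J)\to0$ in probability for every fixed bounded interval $J$.

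Let $F_M$ be the distribution function of $\mu_{M_d}$. By Weyl's inequality and its operator version, the distribution functions of $\mu_A$ and $\sigma_d$ at $y$ both lie in $[F_M(y-2),F_M(y+2)]$. For some $y\in\{-5,-10,\dots,-5n\}$ this interval has length at most $1/n$. Adding the masses of $(y,0]$, we find that the two distribution functions at $0$ differ by at most $1/n$ plus a term that tends to zero in probability. Let $n\to\infty$. ∎

*Completing the proof of Theorem 2.1.* Let $M_d$ be any sequence of inputs, and let $A$ and $\sigma_d$ be as in Lemma 7.1. We first contract the spectrum of $A$ into a bounded interval. Fix $K>0$, identify $\sigma_d$ with its density, and define
$$T(x)=\int_{-\infty}^x\min\{1,K\sigma_d(y)\}\,dy,\qquad A'=T(A).$$
The map $T$ is nondecreasing and $1$-Lipschitz, with values in $[0,K]$. So $g_i(A')\le g_i(A)$ for all $i$, and $\|A'\|_2\le K$.

The image $\sigma_d'$ of $\sigma_d$ under $T$ has density $\max\{\sigma_d(x),1/K\}$ at $T(x)$. By (F3),
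$$\int(\sigma_d')^{\beta+2}=\int\sigma_d\max\{\sigma_d,1/K\}^{\beta+1}\le\int\nu^{\beta+2}+K^{-(\beta+1)}.$$
A second use of (F3) gives
$$\Lambda(\sigma_d',\tau)\le\Lambda_+:=\Lambda^*+\kappa_\beta K^{-(\beta+1)}.$$

Monotone maps do not increase Kolmogorov distance, and $\Lambda(\cdot,\tau)$ is uniformly continuous on probability measures on $[0,K]$. By Lemma 7.1, $\Lambda(\mu_{A'},\tau)-\Lambda(\sigma_d',\tau)\to0$ in probability. The convergence also holds in $L^1$, because $\Lambda(\cdot,\tau)$ is bounded.

Condition on $U$. Use Lemma 3.1 to pass from $A$ to $A'$, and apply Theorem 2.2 with $R=K^2$. Averaging over $U$, we find that $H=A+\sqrt\tau W$ satisfies
$$\mathbb P\big(g_{\min}(H)>\ell d^{-\gamma}\big)\ge e^{-\Lambda_+\ell^{\beta+1}}-o(1),\qquad\frac{\mathbb E\,N(H,s_d/d)}{d\,s_d^{\beta+1}}\le\Lambda_++o(1).$$
Since $K$ is arbitrary, we may replace $\Lambda_+$ by $\Lambda^*$. Since the sequence $M_d$ is arbitrary, the bounds are uniform in the input.

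The event $\|W\|_2\le3$ has probability $1-o(1)$. Conditioning on it changes probabilities by $o(1)$, and it increases expectations of nonnegative variables by a factor of at most $1+o(1)$. After rescaling, $E_\tau$ therefore satisfies both bounds, for every input, with the constant $(1+3\sqrt\tau)^{\beta+1}\Lambda^*$. Letting $\tau\to0$ matches Section 7.2 and proves (a) and (b). ∎
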